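# Loss Aversion Rules Out Spurious Stationary Points in Portfolio Optimization with S-Shaped Utility

Claude

*Autonomous unpublished manuscript*

## Abstract

Portfolio optimization with a piecewise exponential S-shaped utility is one of the applications for which Metel and Takeda (2019) designed algorithms that find stationary points. We ask whether such a point can be a bad portfolio. If the investor is loss averse and the returns are log-concave and symmetric about their mean, it cannot. Expected utility is then quasi-concave over the portfolios of non-negative mean, and every stationary portfolio is globally optimal. To our knowledge this is the first result of its kind under loss aversion that needs no elliptical or normal mixture structure. We deduce that a globally $\epsilon$-optimal portfolio can be found with $O(\epsilon^{-2})$ stochastic gradients. Quasi-concavity can fail without loss aversion, symmetry or log-concavity, and it fails for the Tversky–Kahneman power utility even under Gaussian returns.

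## 1 Introduction

We study portfolio problems of the form

$$\max_{w\in C}\ U(w):=\mathbb E[u(w^Tr)],\qquad C:=\Big\{w\in\mathbb R^d:\ w\ge0,\ \sum_i w_i\le1\Big\},\tag{1}$$

where $r$ is a random vector of returns, uninvested wealth is held as cash, and for $\psi_1,\psi_2>0$,

$$u(x):=\begin{cases}(1-e^{-\psi_1x})/\psi_1&\text{if }x\ge0,\\ (e^{\psi_2x}-1)/\psi_2&\text{if }x<0.\end{cases}\tag{2}$$

This utility (Köbberling and Wakker, 2005) is concave on gains and convex on losses. When $\psi_1>\psi_2$, a loss weighs more than a gain of equal size. Except in Section 6, we assume the following.

- **(A1)** $\psi_1\ge\psi_2$.
- **(A2)** $r=\mu+\xi$, where $\mu\in\mathbb R^d$, $\xi$ is log-concave, and $\xi$ and $-\xi$ have the same law.

Metel and Takeda (2019) add a sparse regularizer to (1) and present it as an application of their stochastic proximal methods. Since $U$ is not concave, they guarantee only approximate stationarity, and the inequality $\psi_1>\psi_2$ plays no role in their analysis. We show that this inequality decides whether stationarity implies optimality throughout the class (A2).

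*Linear factor models:* Let $r=\mu+\Lambda\zeta$, where $\Lambda$ is any matrix and the entries of $\zeta$ are independent centered Gaussian, Laplace, logistic or uniform variables. Then (A2) holds, and it still holds after conditioning $\zeta$ on a symmetric convex body. Such models are generally not elliptical, so the mean and variance of a portfolio do not determine its utility.

**Related work:** Global results for single-period prospect theory portfolios have relied on a reduction to very few variables. Bernard and Ghossoub (2010) and He and Zhou (2011) treat one risky asset. Levy and Levy (2004) treat normal returns, Pirvu and Schulze (2012) prove two-fund separation for elliptical returns, and Kwak and Pirvu (2018) treat a normal mean-variance mixture. For general scenario data, Luxenberg et al. (2024) and Cui et al. (2022) give local methods. These works allow probability weighting, which is absent from (1).

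The closest results come from convex geometry. Up to an affine change of scale, $u$ is the distribution function of an asymmetric Laplace variable $T$. Problem (1) therefore maximizes the probability that $w^Tr$ beats an independent target $T$, a viewpoint due to Castagnoli and LiCalzi (1996). Linear chance constraints at levels of at least $1/2$ are convex for symmetric log-concave vectors (Meyer and Reisner, 1991; Lagoa et al., 2005; Bobkov, 2010). This gives the case $\psi_1=\psi_2$ of our Theorem 5. It does not apply when $\psi_1>\psi_2$, because $(r,T)$ is then not symmetric, and the general statement is false without symmetry.

**Our contributions:**

- We prove that $U$ is quasi-concave on $\{w:\mu^Tw\ge0\}$ (Theorem 5). The main new step writes a certain kernel as the sum of a log-concave function and its reflection (Lemma 3).
- We show that every stationary point of (1) is globally optimal, with a quantitative version that covers the regularized solutions of Metel and Takeda (Theorem 8 and Corollary 9).
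- We give a stochastic algorithm that solves (1) globally without knowing $\mu$ (Theorem 10).
- We show that no hypothesis of Theorem 5 on the investor or the returns can simply be dropped (Property 11).

**Table 1:** Guarantees available for the utility (2).

| Reference | Returns | Parameters | Guarantee |
|---|---|---|---|
| Theorems 5, 8, 10 | symmetric log-concave | $\psi_1\ge\psi_2$ | quasi-concavity, global optimality |
| Chance constraint results above | symmetric log-concave | $\psi_1=\psi_2$ | quasi-concavity |
| Pirvu and Schulze (2012) | elliptical | any | two-fund separation |
| Metel and Takeda (2019) | finite variance | any | approximate stationarity |

## 2 Background

Write $x_+:=\max(x,0)$, $x_-:=(-x)_+$, $a:=1/\psi_1$ and $c:=1/\psi_2$, so that $a\le c$. The marginal utility $p:=u'$ equals $e^{-x/a}$ for $x\ge0$ and $e^{x/c}$ for $x<0$. It is log-concave.

A random vector is log-concave if it has a log-concave density on the affine hull of its support. Such vectors have exponentially decaying tails. We use the theorem of Prékopa (1973): *if $F(x,y)\ge0$ is log-concave, then so is $x\mapsto\int F(x,y)\,dy$.* In particular, log-concavity is preserved by linear maps and independent sums.

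It is convenient to treat the mean as a free variable. Let

$$V(m,w):=\mathbb E[u(m+w^T\xi)],\qquad \mathcal H:=[0,\infty)\times\mathbb R^d,$$

so that $U(w)=V(\mu^Tw,w)$. Our constants are

$$\sigma:=\max_i\mathbb E|r_i|,\qquad G^2:=\mathbb E\|r\|_2^2,\qquad L:=\psi_1G^2.$$

**Property 1.** *The function $V$ is continuously differentiable, with*

$$e^{-\psi_1\mathbb E|m+w^T\xi|}\le\partial_mV(m,w)\le1\qquad\text{and}\qquad V(0,w)\le0.$$

*Hence $V(m,w)<0$ for $m<0$, and $V(m,w)\le m$ for $m\ge0$. The function $U$ is $G$-Lipschitz and $\nabla U$ is $L$-Lipschitz.*

*Proof.* The function $p$ is $\psi_1$-Lipschitz and satisfies $e^{-\psi_1|x|}\le p(x)\le1$. Differentiation under the expectation and Jensen's inequality give the derivative bounds. By (A1), $p(x)\le p(-x)$ for $x\ge0$, so $u(x)+u(-x)\le0$. The symmetry of $\xi$ then gives $V(0,w)\le0$. ∎

A point $\bar w$ of a convex set $K$ is *stationary* if $\langle\nabla U(\bar w),w-\bar w\rangle\le0$ for all $w\in K$. On $C$ we measure stationarity by

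$$\operatorname{gap}(w):=\max_{v\in C}\,\langle\nabla U(w),v-w\rangle.$$

Let $w^*$ solve (1) and put $U^*:=U(w^*)$. Since $0\in C$, Property 1 gives $\mu^Tw^*\ge U^*\ge0$.

Metel and Takeda minimize $f+g+h$, which here means $f=-U$, a regularizer $g$, and the indicator function $h$ of $C$. With unit step, their subdifferential mapping is

$$\mathcal G_1(w)=\{w-P_C(w+\nabla U(w)-s):s\in\partial g(w)\},$$

where $P_C$ is the projection onto $C$ and $\partial g$ is the limiting subdifferential.

## 3 Auxiliary functions of $U(w)$

In this section $a<c$. We call a random pair $(X,Y)$ *regular* if it has a positive, even, log-concave density in the Schwartz class. For such a pair, $z\mapsto\mathbb E[F(z+(X,Y))]$ is smooth whenever $F$ is measurable and of polynomial growth.

The curvature of the level sets of $V$ is governed by the moment of inertia

$$I(m):=\min_{\beta\in\mathbb R}\mathbb E[p(m+X)(Y-\beta)^2].$$

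The minimizer is $b(m):=\mathbb E[p(m+X)Y]/\mathbb E[p(m+X)]$, and so

$$I'(m)=\mathbb E[p'(m+X)(Y-b(m))^2].\tag{3}$$

Our goal is to show that $I'(m)\le0$ for $m\ge0$. The first lemma reduces this to $m=0$. It is a functional form of a theorem of Hadwiger (1956), see also Berck (2009), and we claim no novelty for it. A proof is given in Section S1 of the supplementary material.

**Lemma 2.** *For a regular pair, $\log I$ is concave.*

If $a$ were equal to $c$, then $I$ would be even and we would be done. To recover a symmetry when $a<c$, we introduce the even function

$$k(x):=ce^{-|x|/c}-ae^{-|x|/a}.$$

It is positive and twice continuously differentiable, and $k''$ is Lipschitz. Substitution on each half-line shows that

$$2(c-a)\,p=k+(c-a)k'-ac\,k''.\tag{4}$$

For $s\in\mathbb R$ define the kernel

$$\Omega_s(x,y):=k(x)\big(y^2+(a^2+c^2)s^2\big)-2acs\,k'(x)\,y.$$

This kernel is even, but it is not log-concave. The following lemma, proved in Section S2, is the core of the paper.

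**Lemma 3.** *For every $s\in\mathbb R$ there is a log-concave function $W:\mathbb R^2\to[0,\infty)$ such that $\Omega_s(z)=W(z)+W(-z)$ for all $z\in\mathbb R^2$.*

**Lemma 4.** *For a regular pair, $I'(0)\le0$.*

*Proof.* Below, $k$ and its derivatives are evaluated at $X$. Odd functions of $(X,Y)$ have mean zero. Put $s:=-b(0)/(c-a)$. By (4), the equation $\mathbb E[p(X)(Y-b(0))]=0$ becomes

$$\mathbb E[k'Y]=acs\,\mathbb E[k'']-s\,\mathbb E[k].\tag{5}$$

Inserting the derivative of (4) into (3), and then using (5), gives

$$\begin{aligned}2I'(0)&=\mathbb E[k''(Y^2+(c-a)^2s^2)]-2acs\,\mathbb E[k'''Y]+2s\,\mathbb E[k'Y]\\ &=\mathbb E[k''(Y^2+(a^2+c^2)s^2)]-2acs\,\mathbb E[k'''Y]-2s^2\,\mathbb E[k].\end{aligned}$$

Let $H:=\mathbb E[\nabla^2\Omega_s(X,Y)]$. The first two terms of the last line add up to $H_{11}$. Also $H_{22}=2\mathbb E[k]>0$, and (5) gives

$$H_{12}=2\mathbb E[k'Y]-2acs\,\mathbb E[k'']=-2s\,\mathbb E[k].$$

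Therefore

$$2I'(0)=H_{11}-H_{12}^2/H_{22},$$

and it suffices to show that $H$ is not positive definite.

Take $W$ from Lemma 3 and let $J(z):=\mathbb E[W(z+(X,Y))]$. Since $0\le W\le\Omega_s$, the function $J$ is finite and smooth. It is positive, and it is log-concave by Prékopa's theorem. Choose $v\ne0$ orthogonal to $\nabla J(0)$. Then $J(tv)\le J(0)$ for all real $t$. By the symmetry of $(X,Y)$,

$$\mathbb E[\Omega_s(tv+(X,Y))]=J(tv)+J(-tv).$$

This function of $t$ is maximal at $0$, so $v^THv\le0$. ∎

For $s=0$, the inequality $\det H\le0$ is the infinitesimal form of Busemann's theorem for log-concave densities (Busemann, 1949; Ball, 1988). Lemma 3 is what allows $s\neq0$.

## 4 Global optimality of stationary portfolios

**Theorem 5.** *Under (A1) and (A2), $V$ is quasi-concave on $\mathcal H$. In particular, $U$ is quasi-concave on $\{w:\mu^Tw\ge0\}$.*

*Proof.* Adding a dummy coordinate, we may assume $d\ge2$. Quasi-concavity is preserved by pointwise limits. We may therefore also assume that $a<c$ and that $\xi$ has an independent $N(0,\tau^2I_d)$ summand with $\tau>0$. Then $(w^T\xi,v^T\xi)$ is regular whenever $w$ and $v$ are linearly independent.

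For each $w$, the function $V(\cdot,w)$ increases strictly from $-c$ to $a$. Fix a level $\alpha\in(-c,a)$ and define $M(w)$ by $V(M(w),w)=\alpha$. The implicit function theorem shows that $M$ is continuous. Since

$$\{(m,w)\in\mathcal H:V(m,w)\ge\alpha\}=\{(m,w):m\ge M(w)_+\},$$

we must show that $M_+$ is convex.

Let $w,v$ be linearly independent, and set $(X,Y)=(w^T\xi,v^T\xi)$ and $m(t)=M(w+tv)$. The function $m(t)$ is smooth, and $\mathbb E[u(m(t)+X+tY)]=\alpha$. Differentiating twice at $t=0$ and using (3),

$$m'(0)=-b(m(0)),\qquad m''(0)=-\frac{I'(m(0))}{\mathbb E[p(m(0)+X)]}.$$

Lemmas 2 and 4 imply that $I'\le0$ on $[0,\infty)$. Any point of the line can serve as $w$, so $m''(t)\ge0$ wherever $m(t)\ge0$.

It follows that for each $t$ and all sufficiently small $\delta>0$,

$$2m(t)_+\le m(t-\delta)_++m(t+\delta)_+.$$

Indeed, this is trivial if $m(t)\le0$, and otherwise $m$ is positive and convex near $t$. A continuous function with this local midpoint property is convex. Thus $M_+$ is convex on every line that misses the origin, and by continuity on every line. ∎

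### 4.1 Stationarity analysis

We use Theorem 5 through the following inequality.

**Property 6.** *If $z=(m,w)$ and $z'=(m',w')$ lie in $\mathcal H$ and $V(z')\ge V(z)$, then*

$$\langle\nabla V(z),z'-z\rangle\ \ge\ \partial_mV(z)\,\min\{m',\,V(z')-V(z)\}.$$

*Proof.* Let $\delta$ denote the minimum and put $z''=(m'-\delta,w')$. Then $z''\in\mathcal H$, and $V(z'')\ge V(z)$ because $\partial_mV\le1$. Quasi-concavity gives $\langle\nabla V(z),z''-z\rangle\ge0$, which is the claim. ∎

Portfolios of negative mean lie outside the scope of Theorem 5, but they can always be improved by moving toward cash. The next property is proved in Section S3.

**Property 7.** *Let $m=\mu^Tw$.*

*(a) If $m<0$, then $-\langle\nabla U(w),w\rangle\ge|m|\,e^{-2\psi_2\mathbb E|w^Tr|}$.*

*(b) If $m=0$ and $\langle\nabla U(w),w\rangle\ge0$, then $U(w)=0$.*

**Theorem 8.** *Assume (A1) and (A2).*

*(a) Let $K$ be a convex set that either contains $0$ or satisfies $\mu^Tw>0$ for all $w\in K$. Every stationary point of $U$ on $K$ maximizes $U$ over $K$. In particular, every stationary point of (1) is globally optimal.*

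*(b) For every $w\in C$,*

$$U^*-U(w)_+\le e^{5\psi_1\sigma}\operatorname{gap}(w).$$

Here $U(w)_+$ is the utility of the better of $w$ and cash. When the right-hand side is below $U^*$, the bound forces $U(w)>0$ and so applies to $w$ itself. Otherwise cash is already within that bound of the optimum.

*Proof.* (a) Let $\bar w$ be stationary and put $\bar m=\mu^T\bar w$. If $0\in K$, then $\langle\nabla U(\bar w),\bar w\rangle\ge0$. By Property 7, either $\bar m>0$, or $\bar m=0$ and $U(\bar w)=0$. Under the other hypothesis on $K$ we have $\bar m>0$ directly.

Suppose that $U(w)>U(\bar w)$ for some $w\in K$. We can arrange that $\mu^Tw>0$. If $\bar m=0$, this follows from $U(w)>0$ and Property 1. If $\bar m>0$, first replace $w$ by $0$ in case $\mu^Tw<0$, which increases $U$, and then move $w$ slightly toward $\bar w$. Property 6 now gives $\langle\nabla U(\bar w),w-\bar w\rangle>0$, a contradiction.

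(b) Put $m=\mu^Tw$, $Z=w^Tr$, $X=Z-m$, $Z^*=(w^*)^Tr$ and $z^*=(\mu^Tw^*,w^*)$. We have $\mathbb E|Z^*|\le\sigma$, and by symmetry $\mathbb E|X|\le\mathbb E|Z|\le\sigma$.

If $m\ge0$, Properties 1 and 6 applied to $(m,w)$ and $z^*$ give

$$\operatorname{gap}(w)\ge e^{-\psi_1\sigma}\min\{U^*,U^*-U(w)\}=e^{-\psi_1\sigma}\big(U^*-U(w)_+\big).$$

If $m<0$, apply them to $(0,w)$ and $z^*$ instead. Since $V(0,w)\le0$, $X>Z$, and $p$ is $\psi_1$-Lipschitz,

$$e^{-\psi_1\sigma}U^*\le\mathbb E[p(X)(Z^*-X)]\le\mathbb E[p(X)(Z^*-Z)]\le\operatorname{gap}(w)+2\psi_1\sigma|m|.$$

Property 7(a) gives $|m|\le e^{2\psi_1\sigma}\operatorname{gap}(w)$. The result follows from $1+xe^x\le e^{2x}$ with $x=2\psi_1\sigma$. ∎

We now return to the regularized problem. The next result covers SCAD and MCP with slope parameter $\kappa$.

**Corollary 9.** *Let $g(w)=\sum_ig_i(w_i)$ with each $g_i$ being $\kappa$-Lipschitz. For any $\bar w\in\mathbb R^d$, put $\epsilon=\operatorname{dist}(0,\mathcal G_1(\bar w))$. Then*

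$$U^*-U(P_C(\bar w))_+\le e^{5\psi_1\sigma}\big(\sqrt2(1+L)\epsilon+2\kappa\big)+G\epsilon.$$

*Proof.* Choose $s\in\partial g(\bar w)\subseteq[-\kappa,\kappa]^d$ attaining the distance, and let $w^+=P_C(\bar w+\nabla U(\bar w)-s)$. Then $\|w^+-\bar w\|_2=\epsilon$. The diameter of $C$ is at most $\sqrt2$ in $\ell_2$ and at most $2$ in $\ell_1$. For $v\in C$, the optimality condition of the projection gives

$$\langle\nabla U(\bar w),v-w^+\rangle\le\langle w^+-\bar w+s,\,v-w^+\rangle\le\sqrt2\epsilon+2\kappa.$$

Hence $\operatorname{gap}(w^+)\le\sqrt2(1+L)\epsilon+2\kappa$. Apply Theorem 8(b) to $w^+$, and use $\|P_C(\bar w)-w^+\|_2\le\epsilon$ together with the Lipschitz continuity of $U$. ∎

The bound is affine in $\epsilon$. It therefore holds in expectation for a random output satisfying $\mathbb E[\operatorname{dist}(0,\mathcal G_1(\bar w))]\le\epsilon$, which is the guarantee of Metel and Takeda's mini-batch algorithm.

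## 5 Shifted stochastic gradient algorithm

The following algorithm solves (1) from independent samples of $r$. It estimates $\mu$, discards portfolios whose mean is clearly negative, and shifts the reference point slightly so that all remaining portfolios have positive mean. Upper bounds may be used in place of $G>0$ and $\sigma$.

---

**Algorithm 1** Shifted stochastic gradient algorithm

**Input:** $\epsilon>0$

1. Set $\lambda=\epsilon/4$, $\Gamma=e^{\psi_1(\sigma+3\lambda)}$, $N=\lceil(8\Gamma G/\lambda)^2\rceil$ and $\gamma=1/(G\sqrt N)$.
2. Let $\hat\mu$ be the average of $N$ samples, and let $\hat C=\{w\in C:\hat\mu^Tw\ge-\lambda\}$.
3. Set $w^1=0$ and draw $R$ uniformly from $\{1,\dots,N\}$.
4. For $n=1,\dots,R-1$, draw a fresh sample $r^n$ and set
$$w^{n+1}=P_{\hat C}\big(w^n+\gamma\,p(3\lambda+(w^n)^Tr^n)\,r^n\big).$$

**Output:** $w^R$

---

### 5.1 Convergence analysis

Given Property 6, the argument is the usual one for stochastic gradient methods under weakened convexity, as in Hardt et al. (2018).

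**Theorem 10.** *Under (A1) and (A2), Algorithm 1 returns $w^R\in C$ with $U(w^R)\ge U^*-\epsilon$ with probability at least $5/6$. It uses $O(1+e^{2\psi_1(\sigma+\epsilon)}G^2\epsilon^{-2})$ samples, gradient calls and projections.*

*Proof.* By Chebyshev's inequality, $\|\hat\mu-\mu\|_2\le\lambda$ except with probability at most $G^2/(N\lambda^2)\le1/64$. Condition on such a $\hat\mu$. Then $w^*\in\hat C$, and $3\lambda+\mu^Tw\ge\lambda$ on $\hat C$.

Let $\tilde U(w)=V(3\lambda+\mu^Tw,w)$, and let $\tilde w$ maximize $\tilde U$ over $\hat C$. Properties 1 and 6 give $U\le\tilde U\le U+3\lambda$ and

$$0\le\min\{\lambda,\tilde U(\tilde w)-\tilde U(w)\}\le\Gamma\,\langle\nabla\tilde U(w),\tilde w-w\rangle\qquad\text{for }w\in\hat C.\tag{6}$$

For the analysis, continue the iteration up to $n=N$. Each step direction is an unbiased estimate of $\nabla\tilde U(w^n)$ with second moment at most $G^2$. Since the projection is nonexpansive,

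$$\mathbb E\|w^{n+1}-\tilde w\|_2^2\le\mathbb E\|w^n-\tilde w\|_2^2-2\gamma\,\mathbb E\langle\nabla\tilde U(w^n),\tilde w-w^n\rangle+\gamma^2G^2.$$

Summing over $n$ and using $\|\tilde w\|_2\le1$ gives

$$\mathbb E\langle\nabla\tilde U(w^R),\tilde w-w^R\rangle\le G/\sqrt N\le\lambda/(8\Gamma).$$

By (6) and Markov's inequality, $\tilde U(w^R)>\tilde U(\tilde w)-\lambda$ with probability at least $7/8$. On this event,

$$U(w^R)\ge\tilde U(w^R)-3\lambda\ge\tilde U(w^*)-4\lambda\ge U^*-\epsilon.$$

The total failure probability is at most $1/64+1/8<1/6$. ∎

## 6 Counterexamples

**Property 11.** *The function $U$ can fail to be quasi-concave on $\{w:\mathbb E[w^Tr]\ge0\}$ in each of the following settings.*

*(a) For any $\psi_1<\psi_2$, with Gaussian returns.*

*(b) For any $\psi_1,\psi_2$, with returns that are symmetric about their mean but not log-concave.*

*(c) For any $\psi_1,\psi_2$, with returns that are log-concave but not symmetric.*

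*(d) With Gaussian returns, when $u$ is replaced by the utility $x_+^\alpha-\nu x_-^\alpha$ of Tversky and Kahneman (1992), for any $0<\alpha<1$ and $\nu\ge1$.*

*Proof.* Let $\zeta$ be standard normal and let $w^0=(\frac12,\frac12)$. In (a)–(c) both assets have non-negative mean, and we show that $U(w^0)<U(e_1)=U(e_2)$.

(a) Take $r=(\zeta,-\zeta)$. Now $u(x)+u(-x)>0$ for $x\ne0$, so $U(e_1)>0=U(w^0)$. Also $\nabla U(w^0)=0$, so $w^0$ is a non-optimal stationary point of (1).

In (b) and (c) we take $r=t\bar r$ with $t$ large. If $w^T\bar r\ne0$ almost surely, then $U(w)\to a-(a+c)\,\mathbb P(w^T\bar r<0)$ as $t\to\infty$. It suffices to compare loss probabilities.

(b) Let $\bar r-(1,1)$ be uniform on $\{\pm4e_1,\pm4e_2\}$. The loss probability is $1/4$ at $e_1$ and $e_2$, and $1/2$ at $w^0$.

(c) Let $(x,y)$ be uniform on the triangle $\{x,y\ge0,\ x+y\le1\}$, and take $\bar r=(2-3x-2y,\ 2-2x-3y)$. Both means equal $1/3$. The loss probability is $1/3$ at $e_1$ and $e_2$, and $9/25$ at $w^0$.

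(d) Take $r=(1,\zeta)$. Then $U$ is positively homogeneous of degree $\alpha$, and $\{U>0\}\subseteq\{w_1>0\}$. If $U$ were quasi-concave on $\{w_1\ge0\}$, then $U^{1/\alpha}$ would be positive, quasi-concave and $1$-homogeneous on the convex cone $\{U>0\}$, and hence concave there.

The function $m\mapsto U(m,1)$ is smooth and strictly increasing, with a zero $m_0\ge0$. Thus $U(m,1)^{1/\alpha}$ is positive for $m>m_0$ and is $o(m-m_0)$ as $m\downarrow m_0$. No concave function has both properties. ∎

Together, Theorem 5 and Property 11(a) show that quasi-concavity holds throughout the class (A2) if and only if $\psi_1\ge\psi_2$.

## 7 Conclusion

For symmetric log-concave returns, loss aversion makes the non-concave portfolio problem (1) globally solvable by first-order methods. Its stationary points are optimal, and Corollary 9 turns the stationarity guarantee of Metel and Takeda into a guarantee on utility, up to an $O(\kappa)$ effect of the regularizer. Our results concern expected utility under the true distribution. They do not assert exact global optimality for the regularized objective or for a finite set of scenarios, and they do not cover probability weighting. It remains open to characterize all S-shaped utilities for which Theorem 5 holds.

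---

# Supplementary Material

## S1 Proof of Lemma 2

The functions

$$J_\pm(m,\beta):=\mathbb E[p(m+X)(Y-\beta)_\pm^2]$$

are positive and smooth, and they are log-concave by Prékopa's theorem. Moreover, $\partial_\beta\log J_+<0<\partial_\beta\log J_-$.

Fix $m$ and put $b=b(m)$. Because these two partial derivatives differ, there is a $\theta$ for which $\log J_+$ and $\log J_-$ have the same derivative at $(m,b)$ in the direction $(1,\theta)$. Call it $\vartheta$. Concavity gives

$$J_\pm(m+t,b+\theta t)\le e^{\vartheta t}J_\pm(m,b)\qquad\text{for all }t.$$

Adding these inequalities,

$$I(m+t)\le(J_++J_-)(m+t,b+\theta t)\le e^{\vartheta t}I(m).$$

Thus $\log I$ has, at every point, an affine majorant touching it there. It is therefore concave. ∎

## S2 Proof of Lemma 3

For a positive function $F$ of one variable, define

$$D(F):=\frac{(F')^2}{F}-F''=-F\,(\log F)''.$$

For positive functions $A,B$ and constants $\alpha,\beta>0$, expanding the square gives

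$$D(\alpha A+\beta B)=\alpha D(A)+\beta D(B)-\frac{\alpha\beta AB}{\alpha A+\beta B}\Big(\frac{A'}A-\frac{B'}B\Big)^2.\tag{7}$$

We need two properties. The first reduces log-concavity in two variables to inequalities in one variable, and the second solves those inequalities.

**Property 12.** *Let $a<c$, and let $P>N>0$ be $C^2$ functions on an interval with $D(P)\ge D(N)\ge0$. Then the logarithm of $e^{-x/c}P(y)-e^{-x/a}N(y)$ has a negative semidefinite Hessian for $x\ge0$.*

*Proof.* Let $\Theta(t)=\log(1-e^{-t})$, which is concave, and let $\varphi(x,y)=(1/a-1/c)x+\log(P/N)$. The logarithm in question is $-x/c+\log P+\Theta(\varphi)$. Its Hessian is

$$\Theta''(\varphi)\,\nabla\varphi\nabla\varphi^T+\big[(1+\theta)(\log P)''-\theta(\log N)''\big]e_2e_2^T,$$

where $\theta=\Theta'(\varphi)=1/(e^\varphi-1)$ lies in $[0,N/(P-N)]$. The bracket is affine in $\theta$. At the two ends of this interval it equals $-D(P)/P$ and $(D(N)-D(P))/(P-N)$, and both are non-positive. ∎

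**Property 13.** *Let $\eta>1$, $\ell=\eta+1$ and $q(y)=(y+\eta)^2+1$. There are $C^1$, piecewise $C^2$ functions $A,B$ on $\mathbb R$ that vanish on $(-\infty,-\ell]$ and satisfy*

$$A(y)+B(-y)=q(y)\qquad\text{for all }y.\tag{8}$$

*On $(-\ell,\infty)$ they satisfy $A\ge B>0$ and, except at finitely many points,*

$$D(A)\ge0,\qquad D(B)\ge0,\tag{9}$$

$$D\big((\eta+1)B+(\eta-1)A\big)\ge2D(B).\tag{10}$$

*Proof.* Define the $C^2$ functions

$$B_0(y)=\begin{cases}2e^{y-\ell}&\text{if }y\le\ell,\\ q(-y)&\text{if }y\ge\ell,\end{cases}\qquad A_0(y)=q(y)-B_0(-y)=j(y+\ell).$$

Here $j(v)=0$ for $v\le0$, and for $v\ge0$,

$$j(v)=(v-1)^2+1-2e^{-v}=\int_0^\infty(v-x)_+^2\,e^{-x}\,dx.$$

The integral shows that $j$ is convex, nondecreasing and log-concave. The function $B_0$ has the same three properties. For $v\ge0$ we have $j(v)-j'(v)=(v-2)^2-4e^{-v}$.

**Step 1: construction.** We find $t\in(1-\eta,1)$, $\delta\in(0,1)$ and a $C^1$ function $B$ such that, with $A$ defined by (8),

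$$B=B_0\ \text{ on }[t,\infty),\qquad B=\delta A\ \text{ on }(-\infty,t].\tag{11}$$

*Case 1: $j(\ell)\ge j'(\ell)$.* Since $j(2)<j'(2)$, there is a $v\in(2,\ell]$ with $j(v)=j'(v)$. Put $t=v-\ell\in(1-\eta,0]$ and $\delta=B_0(t)/A_0(t)$. Then $\delta<1$, because $B_0(t)\le2e^{-2}<j(2)\le A_0(t)$.

Let $B=\delta A_0$ on $(-\infty,t]$ and $B=B_0$ on $[t,\infty)$. The two pieces agree at $t$ and both have logarithmic derivative $1$ there, so $B$ is $C^1$. By (8), $A=A_0$ on $(-\infty,-t]$. Since $t\le-t$, (11) holds.

*Case 2: $j(\ell)<j'(\ell)$.* For $\delta\in[0,1)$ let

$$Q(y)=\frac{y^2+\eta^2+1}{1+\delta}+\frac{2\eta y}{1-\delta},\qquad\text{so that}\qquad Q(y)+\delta Q(-y)=q(y).$$

The minimum of $B_0-\delta Q$ over $[0,1]$ is continuous in $\delta$, positive at $\delta=0$, and tends to $-\infty$ as $\delta\to1$. Fix $\delta\in(0,1)$ for which it is zero, and let $t$ be a minimizer. Since $B_0'=B_0$ on $[0,1]$,

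$$(B_0-\delta Q)'(t)=\delta\,(Q(t)-Q'(t)).$$

We have $Q(1)-Q'(1)=\eta^2/(1+\delta)>0$, so $t\ne1$. If $t=0$, then $Q'(0)\le Q(0)$ and $\delta Q(0)=B_0(0)$, which give

$$2\eta=(1-\delta)Q'(0)\le(1-\delta)Q(0)=q(0)-2B_0(0).$$

This says that $j'(\ell)=2\eta+B_0(0)\le q(0)-B_0(0)=j(\ell)$, contrary to the case assumption.

Hence $t\in(0,1)$, and $B_0$ is tangent to $\delta Q$ at $t$. Since $A_0(y)-Q(y)=\delta Q(-y)-B_0(-y)$, the function $A_0$ is tangent to $Q$ at $-t$. Define

$$B=\delta A_0\ \text{ on }(-\infty,-t],\qquad B=\delta Q\ \text{ on }[-t,t],\qquad B=B_0\ \text{ on }[t,\infty).$$

Then $B$ is $C^1$. By (8), $A=A_0$ on $(-\infty,-t]$ and $A=Q$ on $[-t,t]$, so (11) holds.

In both cases $A$ and $B$ vanish on $(-\infty,-\ell]$. The function $B$ is $C^1$ with convex pieces. It is therefore convex, nondecreasing, and positive on $(-\ell,\infty)$.

**Step 2: the interval $(-\ell,t]$.** Here $B=\delta A$, so $A\ge B>0$, and both (9) and (10) follow from $D(A)\ge0$. This inequality holds wherever $A=A_0$. It remains to check $A=Q$ on $[-t,t]$ in Case 2.

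On that interval $Q'\ge A_0'(-t)>0$, and $Q''$ is a constant in $(0,2)$. The function $(Q')^2-QQ''$ has derivative $Q'Q''>0$. By the tangency at $-t$, it is therefore at least

$$j'(v)^2-2j(v),\qquad\text{where }v=\ell-t>1.$$

This expression has derivative $2j'(v)(1-2e^{-v})>0$ for $v\ge1$. At $v=1$ it equals $4e^{-2}+4e^{-1}-2>0.01$. Hence $D(Q)>0$.

**Step 3: inequalities (9) and $A\ge B$ on $[t,\infty)$.** Here $B=B_0$ is log-concave. We use the following observation.

> $(*)$ Suppose that $F'\ge0$, $D(F)\ge0$ and $\tilde F(y):=F(y)-B(-y)>0$. Then $D(\tilde F)\ge0$.

Indeed, $B$ is non-negative, nondecreasing and convex, so $\tilde F\le F$, $\tilde F'\ge F'$ and $\tilde F''\le F''$. The claim is trivial where $\tilde F''\le0$. Elsewhere, $\tilde F\tilde F''\le FF''\le(F')^2\le(\tilde F')^2$.

For $y\ge t$ we have $y+\eta\ge1$, so $q'>0$ and $(q')^2-qq''=2((y+\eta)^2-1)\ge0$. Also $A>0$, since $A(t)>0$ and $A'\ge q'$. Applying $(*)$ with $F=q$ gives $D(A)\ge0$.

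For $y\ge\ell$ we have $A(y)=q(y)\ge q(-y)=B(y)$. On $[t,\ell]$, the function $\log B$ is affine, so $\log A-\log B$ is concave. It is non-negative at both endpoints, and hence $A\ge B$ there too.

**Step 4: inequality (10) on $[t,\ell]$.** Here $D(B)=0$. Put

$$z=y+\eta\in[1,2\eta+1],\qquad E=\frac{\eta+1}{\eta-1}B_0,\qquad F=q+E.$$

Since $E=E'=E''$,

$$(F')^2-FF''=(2z+E)^2-(z^2+1+E)(2+E)=(z-1)\big[2(z+1)-E\,(z-3)\big].$$

This is non-negative, because $0<E\le2\frac{\eta+1}{\eta-1}$ and $\frac{z-3}{z+1}\le\frac{\eta-1}{\eta+1}$. By (8),

$$(\eta+1)B(y)+(\eta-1)A(y)=(\eta-1)\big(F(y)-B(-y)\big),$$

so (10) follows from $(*)$.

**Step 5: inequality (10) on $[\ell,\infty)$.** Put $v=y-\ell\ge0$ and $S(v)=(v+1)^2+1$. Then

$$B=S(v),\qquad(\eta+1)B+(\eta-1)A=2\eta\big((y-1)^2+\eta^2\big)=2\eta^3S(v/\eta).$$

Let $\chi(v):=D(S)(v)=2v(v+2)/(v^2+2v+2)$. Inequality (10) reads $\eta\,\chi(v/\eta)\ge\chi(v)$. It holds because $\chi(v)/v$ is decreasing on $(0,\infty)$. ∎

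*Proof of Lemma 3.* Property 12 with $P=c$ and $N=a$, together with $k'(0)=0$, shows that $k$ is log-concave. For $s=0$ we can therefore take $W(x,y)=k(x)y_+^2$.

For $s\ne0$ we have $\Omega_s(x,y)=(as)^2\,\Omega_{1/a}(x,y/(as))$, so it suffices to treat $s=1/a$. Put $\eta=c/a$, take $A$ and $B$ from Property 13, and define

$$k_\pm:=\tfrac12(k\mp ak'),\qquad W(x,y):=k_+(x)A(y)+k_-(x)B(y).$$

Since $k_+(-x)=k_-(x)$, identity (8) gives

$$\begin{aligned}W(x,y)+W(-x,-y)&=k_+(x)q(y)+k_-(x)q(-y)\\&=k(x)(y^2+\eta^2+1)-2c\,k'(x)y=\Omega_{1/a}(x,y).\end{aligned}$$

It remains to show that $W$ is log-concave. It is $C^1$ and vanishes for $y\le-\ell$. Let

$$P_A=(\eta+1)A+(\eta-1)B,\qquad P_B=(\eta+1)B+(\eta-1)A.$$

Substituting the formula for $k$ gives

$$\frac2a\,W(x,y)=\begin{cases}e^{-|x|/c}P_A(y)-2e^{-|x|/a}A(y)&\text{if }x\ge0,\\ e^{-|x|/c}P_B(y)-2e^{-|x|/a}B(y)&\text{if }x\le0.\end{cases}$$

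For $y>-\ell$ we have $P_A>2A>0$ and $P_B>2B>0$, so $W>0$ there. Put $\Psi=(\eta+1)AB\,(A'/A-B'/B)^2\ge0$. By (7),

$$D(P_A)-2D(A)=(\eta-1)\Big(D(A)+D(B)-\frac{\Psi}{P_A}\Big),$$

$$D(P_B)-2D(B)=(\eta-1)\Big(D(A)+D(B)-\frac{\Psi}{P_B}\Big).$$

The second expression is non-negative by (10). Since $A\ge B$, we have $P_A\ge P_B$, so the first is non-negative as well. In view of (9), Property 12 applies to both $(P_A,2A)$ and $(P_B,2B)$.

Thus $\log W$ is $C^1$ on the half-plane $y>-\ell$, and its Hessian is negative semidefinite outside finitely many lines. It is concave along every segment that meets these lines in finitely many points, and by continuity along every segment. Since $W$ vanishes outside this half-plane, it is log-concave on $\mathbb R^2$. ∎

## S3 Proof of Property 7

Put $X=w^T\xi$ and $Z=m+X$, so that $\langle\nabla U(w),w\rangle=\mathbb E[Zp(Z)]$.

(a) If $X=0$ almost surely, the left-hand side equals $|m|e^{-\psi_2|m|}$ and the claim is immediate. Otherwise $X$ has an even density $\phi$ that is nonincreasing on $[0,\infty)$. Hence

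$$\nu(dz):=z\,\big(\phi(z-|m|)-\phi(z+|m|)\big)\,dz$$

is a non-negative measure on $(0,\infty)$, with total mass $-\mathbb E[Z]=|m|$. The function $t\mapsto\mathbb E|t+X|$ is even and convex, so

$$\int z\,\nu(dz)=-\mathbb E[Z|Z|]=\int_m^02\,\mathbb E|t+X|\,dt\le2|m|\,\mathbb E|Z|.$$

By (A1), $zp(z)\le ze^{-\psi_2|z|}$ for every real $z$. Jensen's inequality now gives

$$-\mathbb E[Zp(Z)]\ge\int e^{-\psi_2z}\,\nu(dz)\ge|m|\,e^{-2\psi_2\mathbb E|Z|}.$$

(b) For $m=0$, symmetry gives

$$\mathbb E[Xp(X)]=\tfrac12\,\mathbb E\big[|X|\,(e^{-\psi_1|X|}-e^{-\psi_2|X|})\big].$$

If this is non-negative, then either $X=0$ almost surely, or $\psi_1=\psi_2$ and $u$ is odd. In both cases $U(w)=\mathbb E[u(X)]=0$. ∎
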